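# Choosing among GEM classifiers without losing stability: the price in support points

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Guaranteed Error Machine (GEM) certifies its own probability of error by counting its support points. It can do so because it is *stable*: deleting any other training points changes nothing. Running GEM from $M$ starting points and keeping the best outcome destroys this property. We ask how many support points are needed to compete with the best run while remaining stable. Suppose that the best run has $k$ support points among $N$ data points. Returning that run in a stable way costs about $Mk$ support points. We construct a randomized majority vote of $O(\ln N)$ GEM classifiers that is stable and has $O(k\ln N)$ support points in expectation, on every training set. We then prove that, for $5\le k\le N^\alpha$ with $\alpha<1/2$, the order $k\min\{M,\ln N\}$ is optimal among all stable rules, whatever classifier they return. The lower bound holds for i.i.d. data and randomized rules, and it covers the pool in which every data point serves as a starting point.

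*Keywords:* Classification, Majority voting, Sample compression, Model selection, Randomized methods.

## 1. INTRODUCTION

A classifier $\widehat y:\mathbb R^d\to\{0,1\}$ is trained on $N$ labelled points and judged by its probability $\mathrm{PE}(\widehat y)$ of misclassifying a new one. The Guaranteed Error Machine of Campi [2010] bounds this probability without a test set. The version of Carè et al. [2018] covers the data with a sequence of balls, each delimited by one training point, called a *support point*. If there are $k$ support points, then with high confidence $\mathrm{PE}(\widehat y)$ is not much larger than $k/N$. The property behind this guarantee is *stability*: neither the classifier nor its support points change when other training points are deleted.

The first ball is centred at an arbitrary starting point, and $k$ depends on this choice. Carè et al. [2020] therefore consider a pool of GEM classifiers, in their simulations one for each data point, and let the vote favour the members with the best guarantees. Such a choice is not stable, because deleting a point that is irrelevant to the winner may shorten another run and change the winner. They account for the choice by lowering the confidence, through a union bound or a cap on the voting weights.

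One may wonder whether the loss of stability can be avoided. *Is there a stable rule whose number of support points is comparable with that of the best member of the pool?* Such a rule would be certified exactly as a single GEM is. We determine the cost of this requirement up to constant factors, in a wide range of parameters.

### 1.1 Contribution and structure of the paper

Let $k_*$ be the smallest number of support points in a pool of $M\le N$ members.

- Section 2 shows that returning the best member stably costs $Mk_*\pm M$ support points in the worst case.
- Section 3 constructs a stable majority vote with $O(k_*\ln N)$ support points in expectation (Theorem 1).
- Section 4 contains the main result: every stable rule needs $\Omega(k_*\min\{M,\ln N\})$ support points in the worst case (Theorem 2).

Thus, for small pools nothing improves on the order of Section 2, while for large pools voting is optimal. The factor $\ln N$ is the one that stability removes from the classical compression bound of Littlestone and Warmuth [1986]. Theorem 2 shows that a pool of only $\ln N$ stable members brings it back in full. Section 5 lists the questions that remain open.

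### 1.2 Existing literature and related research

Votes among GEM classifiers are studied by Manganini et al. [2015] and Carè et al. [2020], and Cobbenhagen et al. [2021] give bounds that exploit the size of the majority. Guarantees for a given stable rule are proved by Bousquet et al. [2020], Hanneke and Kontorovich [2021], Campi and Garatti [2023] and Garatti and Campi [2026]. The Pick-to-Learn method of Paccagnan et al. [2023] builds a stable rule around any learning algorithm, but does not compare its size with that of the best member of a pool.

The closest precedent for Theorem 1 is da Cunha et al. [2025], who obtain randomized stable compression from boosting (Freund and Schapire [1997]) with resampling. We borrow this idea. Their weak learner is trained on the resampled points alone. That is not enough here, since a short GEM run on the whole training set need not remain short on a subsample. Searching all small subsets instead, with a union bound in every round, would give $O(k_*\ln^2N)$. We remove one logarithm by an argument in the spirit of the halving algorithm (Littlestone [1988]).

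Recent preprints prove that stable compression can require a size quadratic in the VC dimension (arXiv:2612.21318, arXiv:2612.23478), and an exponential bound due to Wu is reported in arXiv:2612.44200. The benchmark in those results is the dimension of a concept class. Ours is the size achieved on the data at hand by the best of several rules that are *already stable*, and we are not aware of earlier bounds for it. The last step of our lower bound is the non-clashing argument (see Kirkpatrick et al. [2019]), which also appears in those preprints. The new ingredient is a construction in which a stable rule cannot retain evidence against a member without retaining a number of that member's points proportional to $k_*$.

## 2. PRELIMINARY DEFINITIONS AND RESULTS

Let $\Delta=\mathbb R^d\times\{0,1\}$. A training set $\mathbb T$ is a finite family of points of $\Delta$ indexed by distinct positive integers, and its subsets keep their indices. We assume that no feature vector occurs in $\mathbb T$ with both labels. Random training sets have law $\mathbb P_\Delta^N$, and measurability is assumed throughout.

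**Definition 1.** (Stable rule). A *rule* assigns to each $\mathbb T$ a classifier $\widehat y_{\mathbb T}$ that is correct on $\mathbb T$ and a set $K(\mathbb T)\subseteq\mathbb T$ of support points. It is *stable* if

$$K(\mathbb T)\subseteq\mathbb T'\subseteq\mathbb T\quad\Longrightarrow\quad K(\mathbb T')=K(\mathbb T)\ \text{ and }\ \widehat y_{\mathbb T'}=\widehat y_{\mathbb T}.$$

A randomized rule must satisfy these conditions for every value of a seed, which is independent of the data. ⋆

The condition on $K$ is the *preference* property of Campi and Garatti [2023]. Some authors require only that the classifier be unchanged; we require both. For a deterministic stable rule that ignores the indices, Campi and Garatti [2023] prove that, for every $\mathbb P_\Delta$ and $\beta\in(0,1)$,

$$\mathbb P_\Delta^N\{\mathrm{PE}(\widehat y_{\mathbb T})>\epsilon(|K(\mathbb T)|,\beta)\}\le\beta,\tag{1}$$

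where the function $\epsilon$ satisfies

$$\frac kN\le\epsilon(k,\beta)\le\frac kN+\frac{2\sqrt{k+1}}N\Big(\sqrt{\ln(k+1)}+4+\sqrt{\ln\tfrac1\beta}\Big)+\frac{\ln\frac1\beta}N.\tag{2}$$

We use the ball version of GEM in its basic form.

**Definition 2.** (GEM). The first centre is a labelled starting point, and initially all training points remain. An *enemy* is a remaining point whose label differs from that of the current centre. Repeat the following step.

- If there is no enemy, give the centre's label to all of the space not yet labelled, and stop.
- Otherwise, declare the nearest enemy a support point, breaking ties lexicographically and then by index. Take the open ball around the centre that has this enemy on its boundary. Give the centre's label to the part of the ball not yet labelled, and remove the training points in the ball. The enemy becomes the next centre. ⋆

GEM with a fixed starting point is stable. A *pool* consists of the runs from $M$ fixed starting points, with repetitions allowed. In the *full pool*, the starting points are the training points themselves, and $M=N$. In both cases $k_c$ is the number of support points of member $c$, and $k_*=\min_ck_c$.

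Call a rule an *election* if it always returns the classifier of a member with $k_c=k_*$.

**Proposition 1.** Every pool with $M$ fixed starting points has a stable election with $|K|\le M(k_*+1)$.

**Proof.** Advance the runs in turn, one step each, until one of them stops. Return its classifier, and let $K$ consist of the support points found so far by all the runs. Deleting points outside $K$ alters none of the steps performed. □

Our lower bounds use the following way of prescribing distances.

**Lemma 1.** Let each pair of distinct elements of a finite set $V$ be declared *near*, *linked* or *far*. Then $V$ can be placed in $\mathbb R^{|V|}$ so that the three kinds of pairs are at distances $0<d_{\rm near}<d_{\rm linked}<d_{\rm far}$.

**Proof.** Let $G$ have zero diagonal and entries $2,1,0$ for near, linked and far pairs. The matrix $I+G/(2|V|)$ is strictly diagonally dominant, so it is the Gram matrix of unit vectors. Their squared distances are $2-G_{uv}/|V|$. □

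**Proposition 2.** For all $M\ge1$ and $k\ge2$ there are a pool of $M$ members and a set of $Mk$ labelled points with the following property. On every training set consisting of these points, with any positive multiplicities, $k_*=k$ and every stable election has $|K|\ge M(k-1)$.

**Proof.** For each $c$ take a chain $x_{c,0},\dots,x_{c,k}$, where $x_{c,t}$ has label $t\bmod2$. The points $x_{c,0}$ are the starting points, and the others are the data. Points of different chains are near if their labels agree. Points of the same chain are linked if their labels agree or if they are consecutive. All other pairs are far.

Run $c$ removes the other chains with its first two balls and follows its own chain, so $k_c=k$. Now delete all copies of $x_{c,t}$, where $1\le t\le k-1$. The other runs are unchanged. When run $c$ reaches $x_{c,t-1}$, every enemy is far. Its ball therefore covers all points with the label of $x_{c,t-1}$, as well as the location $x_{c,t}$. The run stops with at most $t$ support points and misclassifies $x_{c,t}$.

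Member $c$ is now the only winner, so the deletion has changed the elected classifier. Hence $K$ contains a copy of $x_{c,t}$. □

## 3. A STABLE MAJORITY VOTE

We now allow a vote among members retrained on small subsets of the data. The rule works in phases $k=1,2,4,\dots$. In phase $k$, a *candidate* is a pair $a=(c,J)$, where $c$ is a starting point and $J\subseteq\mathbb T$ has at most $k$ elements. Its classifier $f_a$ is obtained by running GEM from $c$ on $J$.

**Definition 3.** (Voting rule). At the beginning of each phase, set $Q=\emptyset$ and give every training point the weight $w=1$. Round $t=1,2,\dots$ of phase $k$ consists of three steps.

1. Draw $72k$ training points independently, with probabilities proportional to $w$. Mark them and add them to $Q$.
2. Let $\mathcal C_t$ be the set of candidates that are correct on $Q$. If it is empty, go to the next phase. Otherwise draw $a_t=(c,J)$ uniformly from $\mathcal C_t$ and mark $J$. In the full pool, mark $c$ too.
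3. If every training point is misclassified by fewer than $t/2$ of $f_{a_1},\dots,f_{a_t}$, stop and return their majority vote. Otherwise mark the first point for which this fails, and multiply by $4$ the weights of the points misclassified by $f_{a_t}$.

The support set $K$ consists of the points marked in all phases. ⋆

The draws are implemented as follows. For every draw in step 1, the seed supplies an independent standard exponential variable $\xi$ for each possible index, and the point minimizing $\xi/w$ is chosen. For every draw in step 2, it supplies one for each possible name of a candidate (the index of $c$ and the index set of $J$), and the smallest within $\mathcal C_t$ wins. All ties are broken by fixed orders. If the procedure never stops, an event of probability zero, we set $K=\mathbb T$ and return a classifier that memorizes $\mathbb T$.

**Theorem 1.** The voting rule is stable. For any pool with $M\le N$, including the full pool, and any training set of size $N$,

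$$\mathbb E|K|\le300\max\{k_*,1\}\,\big(6\ln(N+1)+5\big),$$

where the expectation is over the seed. The expected number of voters is $O(\ln(N+1))$.

**Proof.** *Stability.* Fix the seed and delete some unmarked points. We check by induction that every step is unchanged. Each selection minimizes a quantity that depends only on the object, the seed and the earlier selections. The deletion shrinks the set of competitors but keeps the minimizer, whose points are marked. An empty $\mathcal C_t$ remains empty. A successful test in step 3 remains successful, and a failed test still fails at its marked point.

*Length of a phase.* Fix a phase $k$ that is reached. Its set $\mathcal C_0$ of candidates has at most $(N+1)^{k+1}$ elements. Let $e_t(a)$ be the probability that $f_a$ errs on a point drawn in round $t$. Call round $t$ *sharp* if $|\mathcal C_t|\le e^{-3k}|\mathcal C_{t-1}|$.

Condition on the earlier rounds. A candidate with $e_t(a)>1/12$ survives step 1 with probability at most $(11/12)^{72k}\le e^{-6k}$. The expected number of such survivors is thus at most $e^{-6k}|\mathcal C_{t-1}|$. In a round that is not sharp, $a_t$ is uniform on more than $e^{-3k}|\mathcal C_{t-1}|$ candidates. Hence

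$$\mathbb P\{\text{round $t$ is not sharp and }e_t(a_t)>1/12\}\le e^{-3k}<1/20.\tag{3}$$

Let $\Sigma_t$ be the total weight after round $t$, and let $r_t$ be the number of sharp rounds so far. Put $Z_0=N$. For $t\ge1$, put $Z_t=4^{-r_t}\Sigma_t$ if the phase continues beyond round $t$, and $Z_t=0$ otherwise.

A completed round multiplies the total weight by $1+3e_t(a_t)\le4$, so a sharp round does not increase $Z$. By (3), the conditional expectation of $Z_t$ is at most $(5/4+3/20)Z_{t-1}$. Therefore $\mathbb EZ_t\le N\cdot1.4^t$.

Suppose that the phase continues beyond round $t$. Some point has then been misclassified at least $t/2$ times, so $\Sigma_t\ge2^t$. Also $\mathcal C_t\ne\emptyset$, so $3kr_t\le(k+1)\ln(N+1)$, which gives $4^{r_t}\le N+1$. By Markov's inequality, the number $\tau$ of rounds satisfies

$$\mathbb P\{\tau>t\}\le(N+1)^2\,0.7^t.\tag{4}$$

Summing the smaller of this bound and $1$ gives $\mathbb E\tau\le6\ln(N+1)+5$.

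*Total cost.* By the stability of GEM, the best member retrained on its own support points is correct on $\mathbb T$. Thus $\mathcal C_t$ is never empty when $k\ge k_*$, and no later phase is reached. The parameters of the phases that can be reached sum to less than $4\max\{k_*,1\}$, and a round marks at most $75k$ points. This proves the bound on $\mathbb E|K|$. The bound on the number of voters follows from (4) and a union bound over the phases. □

**Remark 1.** The guarantee (1) holds for the voting rule, with the probability taken also over the seed. To see this, replace the indices by i.i.d. uniform tags in $\{1,\dots,H\}$, regard each tag as part of its data point, and ignore repeated tagged points. For each seed this gives a stable rule that ignores the order of the data, so (1) applies. Given that the tags are distinct, the pair $(\widehat y,|K|)$ has the same law as in Definition 3. Now let $H\to\infty$. ⋆

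**Remark 2.** The proof uses only that some member, retrained on at most $k_*$ points, is correct on $\mathbb T$. Theorem 1 therefore holds for any pool of $M\le N$ sample compression schemes, stable or not. ⋆

## 4. A LOWER BOUND FOR ALL STABLE RULES

Proposition 2 relies on the obligation to return a particular classifier. The next theorem leaves the classifier free.

**Theorem 2.** For every $\alpha\in(0,1/2)$ there are $\eta>0$ and $N_0$ such that the following holds for $N\ge N_0$, $5\le k\le N^\alpha$ and $M\ge1$. There is a pool of $M$ GEM classifiers on some $\mathbb R^d$ such that, for every stable rule, randomized or not, some $\mathbb P_\Delta$ satisfies

$$\mathbb P_\Delta^N\{k_*\le k\}\ge1-\frac1N\qquad\text{and}\qquad\mathbb E|K|\ge\eta\,k\min\{M,\ln N\}.$$

The same holds for the full pool, with $M=N$.

The idea is as follows. About $k\ln N$ *targets* carry random labels. Each member owns many *keys*, each of which proposes labels for one block of targets, and some *masks*, whose balls remove almost all of its keys. For one member only correct keys survive, so its run is short. For every other member some wrong keys survive too, and we call these its *spoilers*. We show that a stable rule with few support points must keep the masks of the good member. It must then keep spoilers of many other members, and it cannot locate a member's spoilers without keeping that member's masks.

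### 4.1 The construction

Set

$$\gamma=\frac{1-2\alpha}5,\qquad b=\lfloor\gamma\log_2N\rfloor,\qquad L=2^b,$$

$$h=\Big\lfloor\frac{k-1}4\Big\rfloor\ge\frac k8,\qquad R=2hL^2,\qquad m=\min\Big\{M,\Big\lfloor\frac b{20}\Big\rfloor\Big\}.$$

We construct $m$ members; the remaining $M-m$ repeat the first. All terms $o(\cdot)$ refer to $N\to\infty$ and are uniform in $k$, $M$ and the rule.

*Locations.* There are $bh$ targets, divided into blocks $D_1,\dots,D_h$ of size $b$. Each member $c\in\{1,\dots,m\}$ owns:

- a starting point $o_c$, with label 1, which forms its stage $0$;
- keys $(c,\ell,A,r)$ for $\ell\le h$, $A\subseteq D_\ell$ and $r\le R$, with label 1, belonging to stage $h+\ell$;
- masks $(c,j,B)$ for $j\le h$ and every set $B$ of its keys, with label 1, belonging to stage $j$;
- *relays* $p_{c,1},\dots,p_{c,2h+1}$, with label 0.

The relay $p_{c,t}$ is linked to the points of stages $t-1$ and $t$ of member $c$. The point $o_c$ is near all starting points, masks and keys of the other members. The mask $(c,j,B)$ is near the keys in $B$. The key $(c,\ell,A,r)$ is near the targets in $A$. All other pairs are far. Lemma 1 realizes these relations, and the pool is now fixed.

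*Random choices.* Label the targets by a uniformly random $\sigma\in\{0,1\}^{bh}$. The $R$ keys with the same $(c,\ell,A)$ form a *group*. The group is *right* if $A$ is the set of targets of $D_\ell$ with label 1, and *wrong* otherwise.

Independently of $\sigma$ and of the other keys, give each key the state *absent* with probability $1/2$, and each state $j\in\{1,\dots,h\}$ with probability $1/(2h)$. Then, independently in every group, choose one key uniformly and overwrite its state with *free*. Let $B_{c,j}$ be the set of keys of $c$ in state $j$, and let $z_{c,j}$ be the mask $(c,j,B_{c,j})$.

Let $U$ consist of the labelled targets, the starting points, the relays, the masks $z_{c,j}$ and all keys that are not absent. The set $W_c$ of spoilers of $c$ consists of the free keys in its wrong groups, so $|W_c|=h(L-1)$. For $i=1,\dots,m$, let

$$S_i=U\setminus W_i,$$

and let $\mathbb T_i$ consist of $N$ independent uniform draws from $S_i$.

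Call $\mathbb T_i$ *complete* if it contains every point of $S_i$. We have

$$|U|\le m(5h+2h^2L^3)+bh\le8h^2L^4\le8N^{1-\gamma}.$$

So, for every outcome of the random choices, $\mathbb T_i$ is complete except with probability at most $8Ne^{-N^\gamma/8}$. This is at most $1/N$ for large $N$.

Call the states *regular* if every group has at least $R/4$ absent keys and, for every $j$, between $L^2/2$ and $2L^2-1$ keys in state $j$. These counts are binomial with $R-1$ trials, and $L>N^\gamma/2$. By Chernoff's inequality and a union bound, the states are regular with probability $1-o(1)$.

**Lemma 2.** If $\mathbb T_i$ is complete, the run from $o_i$ has $4h+1\le k$ support points.

**Proof.** The first ball is stopped by $p_{i,1}$ and removes all starting points, together with the masks and keys of the other members. The next centres are $p_{i,1},z_{i,1},\dots,p_{i,h},z_{i,h},p_{i,h+1}$, since each is the only enemy linked to its predecessor and no enemy is near. Each of these balls has radius $d_{\rm linked}$, so it removes exactly its centre and the points near its centre.

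The masks thus remove all keys of $i$ except the free ones. As $W_i$ is missing, one key remains in each stage $h+\ell$, and it belongs to the right group. The run alternates between these keys and the relays. The ball around the key of stage $h+\ell$ removes the targets of $D_\ell$ with label 1. At $p_{i,2h+1}$ no point with label 1 remains, and the run stops. □

### 4.2 What a stable rule must keep

Fix a stable rule and write $K_i=K(\mathbb T_i)$. We say that $K_i$ contains a point if it contains a copy of it. Let $X_{ic}$ be the number of masks among $z_{c,1},\dots,z_{c,h}$ that $K_i$ contains. Put

$$\mu=\max_i\mathbb E|K_i|,$$

where expectations now include the random choices of Section 4.1.

For the next two lemmas, generate $\mathbb T_i$ as follows. List $S_i$ in a fixed order that disregards the sets $B$ of the masks and the labels of the targets. Then select $N$ entries by means of independent uniform variables on $[0,1]$. These variables and the seed are independent of $\sigma$ and of the states, and we include them in every conditioning.

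**Lemma 3.** $\mathbb E[h-X_{ii}]\le\mu/m+o(h)$.

**Proof.** Fix $j$. Define the *apparent state* of a key of member $i$ as follows. A key in state $j$, or a free key in a right group, appears as "?". A free key in a wrong group appears as absent. All other keys show their true state. Let $\mathcal F$ record these apparent states and the true states of the other members. Then $\mathcal F$ determines $\mathbb T_i$, except for the identity of $z_{i,j}$ and the labels of the targets.

Consider a group $g$ of member $i$ and an apparent pattern with $q_g$ question marks and $n_g$ absences. Let $\pi_g$ be the probability of this pattern before the overwriting, reading "?" as $j$. Sum over the possible positions of the free key. The pattern has probability

$$\pi_g\,\frac{2hq_g}R\quad\text{if $g$ is right},\qquad\qquad\pi_g\,\frac{2n_g}R\quad\text{if $g$ is wrong}.$$

Regularity implies the $\mathcal F$-measurable event that $q_g\in[L^2/2,2L^2]$ and $n_g\in[R/4,R]$ for all $g$. On this event, Bayes' rule shows that the blocks of $\sigma$ are conditionally independent, and that $g$ is the right group of its block with probability proportional to $q_g/n_g$. These ratios differ by a factor of at most 16, and each block has $L$ groups. Therefore

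$$\max_{\sigma_0}\mathbb P\{\sigma=\sigma_0\mid\mathcal F\}\le(16/L)^h.\tag{5}$$

Suppose that $\mathbb T_i$ is complete, that $|K_i|\le mh$, and that $K_i$ does not contain $z_{i,j}$. Let $Y$ be the set of labelled targets that $K_i$ contains. Delete all copies of $z_{i,j}$ and of the targets outside $Y$. By stability the classifier is unchanged, so it still agrees with $\sigma$ on every target. But the reduced training set is determined by $\mathcal F$ and $Y$. Hence $\sigma$ belongs to a list, determined by $\mathcal F$, of length at most

$$\sum_{t\le mh}\binom{bh}t2^t\le\Big(\frac{2eb}m\Big)^{mh}\le(40e)^{bh/20}\le2^{0.34bh}.$$

By (5), the conditional probability of this list is at most $2^{h(4-0.66b)}=o(1)$. Consequently

$$\mathbb P\{z_{i,j}\notin K_i\}\le\mathbb P\{|K_i|>mh\}+o(1)\le\frac\mu{mh}+o(1).$$

Summing over $j$ proves the claim. □

**Lemma 4.** For $c\ne i$,

$$\mathbb E\big[(h-X_{ic})\,\mathbb 1\{K_i\text{ meets }W_c\}\big]\le\mu/L+o(h).$$

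**Proof.** Fix $j$. Let $\mathcal G$ record $\sigma$ and all states, except that for member $c$ the states *free* and $j$ are merged into "?". Given $\mathcal G$, the free key of each group of $c$ is uniform among the question marks of that group.

Delete the copies of $z_{c,j}$ from $\mathbb T_i$, and let $K'$ be the support set of what is left. All question marks belong to $S_i$, whether free or not, so $K'$ is determined by $\mathcal G$. Let $\nu$ be the number of distinct question marks in $K'$, and let $F$ be the number of these that are free. Regularity implies the $\mathcal G$-measurable event that every group of $c$ has at least $L^2/2$ question marks. On this event,

$$\mathbb E[F\mid\mathcal G]\le2\nu/L^2.\tag{6}$$

Let $E_j$ be the event that $K_i$ meets $W_c$, does not contain $z_{c,j}$, and contains fewer than $L$ distinct keys of $B_{c,j}$. On $E_j$, stability gives $K_i=K'$. Thus $F\ge1$ and $\nu-F\le L-1$, whence $F\ge\nu/L>0$. By (6) and Markov's inequality, $\mathbb P(E_j)\le2/L+o(1)=o(1)$.

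The sets $B_{c,j}$ are disjoint, so at most $|K_i|/L$ of them have $L$ or more keys in $K_i$. Hence

$$(h-X_{ic})\,\mathbb 1\{K_i\text{ meets }W_c\}\le\frac{|K_i|}L+\sum_{j=1}^h\mathbb 1\{E_j\}.$$

Taking expectations completes the proof. □

**Proof of Theorem 2.** Fix $i\ne c$. Given the random choices of Section 4.1, choose a bijection from $W_c$ to $W_i$. Generate $\mathbb T_c$ from $\mathbb T_i$ by replacing every point of $W_c$ with its image, and use the same seed for both. This coupling gives $\mathbb T_c$ the correct law.

Let $\mathbb T'$ be the part of the training set that was not replaced. If $K_i$ avoids $W_c$ and $K_c$ avoids $W_i$, then both lie in $\mathbb T'$. Stability then gives $K_i=K(\mathbb T')=K_c$, and in particular $X_{ic}=X_{cc}$. It follows that, in every case,

$$\begin{aligned}h-X_{ic}-X_{ci}\le{}&(h-X_{ic})\,\mathbb 1\{K_i\text{ meets }W_c\}\\&+(h-X_{ci})\,\mathbb 1\{K_c\text{ meets }W_i\}+(h-X_{cc}).\end{aligned}$$

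Lemmas 3 and 4 yield

$$\mathbb EX_{ic}+\mathbb EX_{ci}\ge h-o(h)-\frac\mu m-\frac{2\mu}L.$$

By Lemma 3, the right-hand side is also a lower bound for each $\mathbb EX_{ii}$. Sum over the unordered pairs and the $m$ diagonal terms. Since $\sum_cX_{ic}\le|K_i|$, we obtain

$$m\mu\ge\frac{m(m+1)}2\Big(h-o(h)-\frac\mu m-\frac{2\mu}L\Big).$$

As $(m+1)/L=o(1)$, this gives $(2+o(1))\mu\ge(1-o(1))(m+1)h/2$. For large $N$, therefore,

$$\mu\ge mh/5\ge mk/40.$$

Some $i$ and some outcome of the random choices thus give an expected support size of at least $mk/40$. Let $\mathbb P_\Delta$ be uniform on the corresponding $S_i$. By Lemma 2, $k_*\le k$ with probability at least $1-1/N$. This is also true for the full pool, because a complete training set contains $o_i$. Finally, $m\ge40\eta\min\{M,\ln N\}$ for a suitable $\eta>0$ depending only on $\alpha$. □

**Corollary 1.** Fix $\alpha\in(0,1/2)$, and let $N\ge N_0$, $M\le N$ and $5\le k\le N^\alpha$. Consider the distributions under which $k_*\le k$ with probability at least $1-1/N$. For the worst pool of $M$ GEM classifiers, the best bound on $\mathbb E|K|$ that a stable rule can guarantee over these distributions is

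$$\Theta\big(k\min\{M,\ln N\}\big),$$

with constants depending only on $\alpha$. For the full pool in high enough dimension, it is $\Theta(k\ln N)$.

**Proof.** Combine Theorem 2 with the better of Proposition 1 and Theorem 1. The event $k_*>k$ contributes at most 1 to $\mathbb E|K|$. □

**Remark 3.** The distributions in Theorem 2 are not hard to learn. For a pool with fixed starting points, a union bound certifies the best member at level $\epsilon(k_*,\beta/M)$, which is $O((k+\ln(M/\beta))/N)$ by (2) whenever $k_*\le k$. In contrast, the certificate (1) of any stable rule has expectation at least $\eta k\min\{M,\ln N\}/N$ under its worst distribution. For $M\ge\ln N$ and $k\ge\ln(M/\beta)$, paying for the choice in confidence, as Carè et al. [2020] do, is therefore better in the worst case by a factor of order $\ln N$ than applying (1) to any stable rule. ⋆

## 5. CONCLUSIONS AND FUTURE STUDIES

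Competing with the best of $M$ GEM classifiers while remaining stable multiplies the number of support points by $\Theta(\min\{M,\ln N\})$ in the worst case. Electing the best member attains this order for pools of at most logarithmic size. Beyond that size elections become more expensive, and a majority vote attains the optimum.

Our lower bound covers $5\le k\le N^\alpha$ with $\alpha<1/2$, because the construction needs more than $k^2$ keys to hide the spoilers. It also uses discrete distributions in a space of very large dimension. The price for larger $k$, or in a fixed dimension, remains open. The voting rule has large constants and searches through all small subsets of the data, so it establishes what is possible rather than a practical method. We do not know whether its bound can be attained efficiently, or without randomization.

## REFERENCES

Bousquet, O., Hanneke, S., Moran, S., and Zhivotovskiy, N. (2020). Proper learning, Helly number, and an optimal SVM bound. In *Proc. COLT*.

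Campi, M.C. (2010). Classification with guaranteed probability of error. *Mach. Learn.*, 80, 63–84.

Campi, M.C. and Garatti, S. (2023). Compression, generalization and learning. *J. Mach. Learn. Res.*, 24(339), 1–74.

Carè, A., Campi, M.C., Ramponi, F.A., Garatti, S., and Cobbenhagen, A.T.J.R. (2020). A study on majority-voting classifiers with guarantees on the probability of error. *IFAC-PapersOnLine*, 53(2), 1013–1018.

Carè, A., Ramponi, F.A., and Campi, M.C. (2018). A new classification algorithm with guaranteed sensitivity and specificity for medical applications. *IEEE Control Syst. Lett.*, 2(3), 393–398.

Cobbenhagen, A.T.J.R., Carè, A., Campi, M.C., Ramponi, F.A., Antunes, D.J., and Heemels, W.P.M.H. (2021). Novel bounds on the probability of misclassification in majority voting: Leveraging the majority size. *IEEE Control Syst. Lett.*, 5(5), 1513–1518.

da Cunha, A., Larsen, K.G., and Ritzert, M. (2025). Boosting, voting classifiers and randomized sample compression schemes. In *Proc. ALT*. arXiv:2402.02976.

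Freund, Y. and Schapire, R.E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*, 55(1), 119–139.

Garatti, S. and Campi, M.C. (2026). Learning by compression: Risk estimates attain the law-of-large-numbers rate. arXiv:2610.13442.

Hanneke, S. and Kontorovich, A. (2021). Stable sample compression schemes: New applications and an optimal SVM margin bound. In *Proc. ALT*. arXiv:2011.04586.

Kirkpatrick, D., Simon, H.U., and Zilles, S. (2019). Optimal collusion-free teaching. In *Proc. ALT*.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Mach. Learn.*, 2, 285–318.

Littlestone, N. and Warmuth, M.K. (1986). Relating data compression and learnability. Technical report, University of California, Santa Cruz.

Manganini, G., Falsone, A., and Prandini, M. (2015). A majority voting classifier with probabilistic guarantees. In *2015 IEEE CCA*, 1084–1089.

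Paccagnan, D., Campi, M.C., and Garatti, S. (2023). The Pick-to-Learn algorithm: Empowering compression for tight generalization bounds and improved post-training performance. In *Adv. Neural Inf. Process. Syst. 36*.

*Proper sample compression requires exponential size.* Preprint, arXiv:2612.44200.

*Quadratic lower bounds for recursive teaching, no-clash teaching and stable sample compression.* Preprint, arXiv:2612.21318.

*Refuting the RTD, NCTD, and stable sample compression conjectures.* Preprint, arXiv:2612.23478.
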